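# How far the logistic bridge extends: a sharp variance threshold for random slopes, with application to multilevel functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic model whose random intercept has a bridge distribution is still logistic after the intercept is integrated out. Chen, Wang, Paik and Choi (2013) suggested using this fact to obtain a likelihood for marginal penalized spline regression with single-level data. We determine how far the suggestion extends to random slopes and random splines.

Consider an intercept and $d-1\ge1$ slopes, where the slopes have nonsingular covariance and their covariates range over an open set. An exact bridge with a given covariance exists if and only if the residual variance of the intercept, after linear regression on the slopes, is at least a constant $v_d^*>1/2$. The bridge is then unique and explicit, and $v_d^*=d^2/12+O(d)$.

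For random splines of degree $p$, an intercept component of variance $v^*_{p+1}$ suffices for any number of knots, provided that covariances are prescribed only between overlapping B-splines. Neither this proviso nor the dependence on $p$ can be removed. Under a compatibility condition on the subject and cycle covariances, we obtain a multilevel spline model that is exactly logistic at the cycle, subject and population levels, with attenuation factors that depend on time.

**Key words:** Bridge distribution; Marginal models; Random slopes; Penalized spline; Functional data

## 1 Introduction

Binary outcomes are often recorded as curves, with several curves per subject. Chen et al. (2013) estimated population average effects from such data by penalized spline generalized estimating equations (GEE). One reason was that the coefficients of a logistic mixed model are not population average log odds ratios. One cost was that GEE has no likelihood with which to choose the smoothing parameter.

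Their discussion notes an exception. With the bridge distribution of Wang and Louis (2003), a random intercept model is logistic both conditionally and marginally, so it might supply a likelihood for single-level data. Their own functional ANOVA model, however, has random splines at several levels. We ask whether a bridge exists for random effects of that kind.

The bridge has been extended in several directions. Parzen et al. (2011) and Boehm et al. (2013) joined bridge variables by copulas. Asar (2021) used nested random intercepts. Molenberghs et al. (2013) compared bridging with other ways of marginalizing and discussed models with several random effects. The closest work is that of Lee and Dunson (2024), who identified the normal mixing distribution of the bridge and built an elliptical bridge process. Their process must have constant variance, which excludes every random slope and every nonconstant random spline.

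There are also alternatives to the logistic bridge. Normal random effects preserve the probit link for every covariance matrix (Zeger et al. 1988). Heagerty (1999) obtained logistic marginals from normal random effects by defining the conditional predictor implicitly, but that predictor is no longer linear in the covariates. We know of no earlier existence criterion for a logistic bridge with random slopes, and of no lower bound on its variance.

Section 2 defines the models. Section 3 gives the criterion for random slopes, determines the growth of its threshold with the exact leading constant, and treats random splines. Section 4 constructs the multilevel model, and Section 5 describes what remains open. All proofs are in the technical appendix.

### 1.1 Motivating example: loss of cerebral autoregulation

In the Nimodipine study analyzed by Chen et al. (2013), loss of autoregulation was recorded at times $t_{ijk}$ within treatment cycle $j$ of patient $i$. The marginal log odds were modeled as
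$$\eta_{ijk}=f(t_{ijk})+\beta(t_{ijk})W_{ij}+Z_i^T\theta, \tag{1}$$
where $W_{ij}$ indicates the dose and $Z_i$ holds baseline covariates. We would like patients and cycles to have their own random spline curves, and the effect of dose at time $t$ to be a single odds ratio at each level of averaging.

The simulations in that paper use quadratic splines with 20 knots, hence 23 coefficients. By Theorem 1 below, a full-rank bridge for 23 coefficients with unrestricted covariates needs an intercept variance above 53 on the logit scale. Theorem 2 shows that for the spline itself, 4.12 is enough.

## 2 Bridge distributions and reduced-rank random effects

### 2.1 Random intercepts

Let $H(x)=1/(1+e^{-x})$, and let $L$ have distribution function $H$. Its variance and characteristic function are
$$\sigma^2=\pi^2/3,\qquad \ell(u)=\frac{\pi u}{\sinh \pi u}=\prod_{k\ge1}(1+u^2/k^2)^{-1}.$$
A random variable $X$ is a *bridge*, with attenuation $\phi>0$, if
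$$E\,H(\eta+X)=H(\phi\eta)\quad\text{for all }\eta.$$
Allowing $H(\phi\eta+c)$ on the right would only shift $X$.

The left side is $\Pr(L-X\le\eta)$ for $L$ independent of $X$. Hence the definition is equivalent to
$$Ee^{iuX}=\ell(u/\phi)/\ell(u). \tag{2}$$
It follows that $\phi\le1$, and that $X$ is symmetric with a finite exponential moment. The fourth cumulant of $L$ is $6\sigma^4/5$, so the variance $v$ and the fourth cumulant of $X$ satisfy
$$\phi=(1+v/\sigma^2)^{-1/2},\qquad \kappa_4(X)=\tfrac65(v^2+2\sigma^2v). \tag{3}$$

For $0\le c\le1$,
$$\frac{\ell(|w|)}{\ell(c|w|)}=\prod_{k\ge1}\Big\{c^2+\frac{1-c^2}{1+|w|^2/k^2}\Big\} \tag{4}$$
is a characteristic function in every dimension. Up to scale, this is the representation of Lee and Dunson (2024). In one dimension it shows that a bridge exists for every $v\ge0$.

### 2.2 Random slopes and random splines

Let $d\ge2$ and $z=(1,x^T)^T$, where $x$ ranges over a subset of $\mathbb R^{d-1}$ with nonempty interior. A random $\alpha\in\mathbb R^d$ is a *bridge vector* if $z^T\alpha$ is a bridge for every such $x$. The attenuation may depend on $x$, as it does in the probit model.

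For a $d\times d$ covariance matrix $\Sigma$ with slope block $\Sigma_{22}$, put
$$v(\Sigma)=\min_{x\in\mathbb R^{d-1}}z^T\Sigma z=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{+}\Sigma_{21},\qquad r=1+\operatorname{rank}\Sigma_{22},$$
where $+$ denotes the pseudoinverse.

Let $B(t)$ be the B-spline basis of degree $p\ge1$ on $[0,1]$ with $K\ge0$ simple interior knots. It has $l=K+p+1$ components, which sum to one. A random spline $\xi(t)=B^T(t)\alpha$ is a *bridge spline* if $\xi(t)$ is a bridge for every $t\in[0,1]$.

We write $\succeq$ for the positive semidefinite order. The condition $\Lambda\succeq c\mathbf 1\mathbf 1^T$ says that $\Lambda$ is the coefficient covariance of a random intercept of variance $c$ plus an uncorrelated random spline.

### 2.3 Multilevel functional data

Let $\xi_i(t)$ and $\gamma_{ij}(t)$ be subject and cycle splines, independent of each other and of the covariates. Let their variance functions be $B^T(t)\Lambda B(t)$ and $B^T(t)\Gamma B(t)$, and define
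$$\phi_\Gamma(t)=\Big\{1+\frac{B^T(t)\Gamma B(t)}{\sigma^2}\Big\}^{-1/2},\qquad \phi(t)=\Big\{1+\frac{B^T(t)(\Lambda+\Gamma)B(t)}{\sigma^2}\Big\}^{-1/2}.$$
Given the splines and covariates, the outcomes are independent with
$$\operatorname{logit}\Pr(Y_{ijk}=1\mid \xi_i,\gamma_{ij})=\eta_{ijk}/\phi(t)+\xi_i(t)+\gamma_{ij}(t),\qquad t=t_{ijk}. \tag{5}$$
Here $\eta_{ijk}$ is any fixed predictor, such as (1). Cycle effects shared by all subjects are treated as fixed and included in it.

## 3 Existence and lower bounds

**Theorem 1.** *There are constants $0=v_1^*<v_2^*\le v_3^*\le\cdots$ for which the following statements hold.*

1. *A bridge vector with covariance $\Sigma$ exists if and only if $v(\Sigma)\ge v_r^*$. Its law is then unique, with characteristic function*
$$\Psi_\Sigma(u)=\frac{\ell\big(\{u_1^2+u^T\Sigma u/\sigma^2\}^{1/2}\big)}{\ell(u_1)}. \tag{6}$$

2. *For every $d\ge2$,*
$$\frac{(d+3)^2}{12}-\frac{\pi^2}{3}\ \le\ v_d^*\ \le\ \frac{(d+18)^2}{12}-\frac{\pi^2}{3}. \tag{7}$$

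3. *In low dimensions, $1/2<v_2^*\le v_3^*\le5\pi^2/12$.*

**Remark 1.** Put $\phi_d^*=(1+v_d^*/\sigma^2)^{-1/2}$. Then (7) reads
$$\frac{2\pi}{d+18}\le\phi_d^*\le\frac{2\pi}{d+3}.$$
Under a full-rank bridge vector, the marginal log odds are therefore at most $2\pi/(d+3)$ times the fixed part of the conditional log odds in absolute value. The constant $2\pi$ cannot be improved. The threshold does not depend on the size of the slopes, so an arbitrarily small slope variance already forces an intercept variance above $1/2$.

**Remark 2.** The law is explicit. Let $r\ge2$ and $\phi=\{1+v(\Sigma)/\sigma^2\}^{-1/2}$. Take an $r\times d$ matrix $Q$ with first row $e_1^T/\phi$ and $Q^TQ=e_1e_1^T+\Sigma/\sigma^2$. Then $\alpha=Q^TX$, where $X\in\mathbb R^r$ has density
$$h(x)=\int_0^1\operatorname{Re}G_r\big(|x|^2-\pi^2\phi^2s^2+2i\pi\phi s x_1\big)\,ds, \tag{8}$$
$$G_r(y)=\frac{2\,\Gamma\{(r+1)/2\}}{\pi^{(r-1)/2}}\sum_{k=1,3,5,\dots}\frac{rk^2\pi^2-y}{(k^2\pi^2+y)^{(r+3)/2}}. \tag{9}$$

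A spline needs the bridge property only along the curve $B(t)$, and on each knot interval only $p+1$ coefficients are active. This removes the dependence on the number of knots.

**Theorem 2.** *The following statements hold for arbitrary knot positions.*

1. *If $\Lambda\succeq v_{p+1}^*\mathbf 1\mathbf 1^T$, there is a bridge spline with $\operatorname{cov}(\alpha_j,\alpha_k)=\Lambda_{jk}$ whenever $|j-k|\le p$. In particular, its variance function is $B^T(t)\Lambda B(t)$.*

2. *There is $c_p>0$, depending only on $p$, such that every bridge spline of degree $p$ is either a random intercept or has $\operatorname{var}\xi(t)\ge c_p$ for all $t\in[0,1]$.*

3. *For every $c>0$ there is $l_0$ such that, in every spline space of dimension $l\ge l_0$, some $\Lambda\succeq c\mathbf 1\mathbf 1^T$ is not the full coefficient covariance matrix of any bridge spline.*

**Remark 3.** Statement 2 shows that statement 1 needs a positive variance floor. Statement 3 with fixed $p$ shows that the restriction $|j-k|\le p$ cannot be dropped. With $K=0$ that restriction is vacuous, so statement 3 also shows that the floor must tend to infinity with $p$.

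## 4 A likelihood for multilevel binary data

**Theorem 3.** *There is a constant $C_p$, depending only on $p$, with the following property. Let $\Gamma\succeq v^*_{p+1}\mathbf 1\mathbf 1^T$ and $\Omega=\sigma^2\mathbf 1\mathbf 1^T+\Gamma$. Suppose that either $\Lambda=\lambda\Omega$ for some $\lambda\ge0$, or $\Lambda\succeq C_p\Omega$.*

*Then there are subject and cycle splines whose coefficient covariances agree with $\Lambda$ and $\Gamma$ for $|j-k|\le p$, and for which model (5) gives, at $t=t_{ijk}$,*
$$\operatorname{logit}\Pr(Y_{ijk}=1\mid\xi_i)=\phi_\Gamma(t)\{\eta_{ijk}/\phi(t)+\xi_i(t)\},\qquad \operatorname{logit}\Pr(Y_{ijk}=1)=\eta_{ijk}.$$

Thus (5) is a full probability model whose marginal mean is exactly the one fitted by the penalized spline GEE. In (1), the log odds ratio for dose is $\beta(t)$ in the population. It is $\beta(t)\phi_\Gamma(t)/\phi(t)$ given the subject effect, and $\beta(t)/\phi(t)$ given both effects.

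**Remark 4.** Some compatibility between the levels is necessary, however large the intercept variances are. Let $\xi(t)=a_0+a_1t$ and $\gamma(t)=b_0+b_2t^2$ be independent, with $\operatorname{cov}(a_0,a_1)\ne0$ and $\operatorname{var}b_2>0$. Suppose that their sum is a bridge on an interval. Both summands then have fourth moments.

Cumulants add, so the fourth cumulant of the sum is a quartic plus an even polynomial, and has no $t^5$ term. By (3), the coefficient of $t^5$ is $\frac{24}{5}\operatorname{cov}(a_0,a_1)\operatorname{var}b_2\neq0$, a contradiction.

## 5 Discussion

The bridge extends from random intercepts to multilevel random splines, but only when there is enough heterogeneity. For random slopes, Theorem 1 gives a necessary and sufficient condition, with the threshold determined up to a factor $1+O(1/d)$. We have not found the exact value of $v_d^*$ for any $d\ge2$. The conditions in Theorems 2(1) and 3 are sufficient, and we do not claim that they are necessary.

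The lower bounds concern exact bridging by linear or spline random effects. They do not restrict approximate bridging, copula processes, or splines divided by their own standard deviation function. Computing the likelihood of (5), and the behavior of a smoothing parameter chosen from it, are not studied here.

## Technical appendix

### A.1 The normal mixture and two lemmas

Let $S=\sum_{k\ge1}2E_k/k^2$, with independent standard exponential $E_k$. Then $\ell(u)=Ee^{-Su^2/2}$. This is the normal mixture representation of the logistic law (Andrews and Mallows 1974). The variable $\sqrt S/2$ has the Kolmogorov distribution, so (see Biane et al. 2001)
$$\Pr(S\le s)=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2s/2}=2\sqrt{2\pi/s}\sum_{k=1,3,\dots}e^{-k^2\pi^2/(2s)}.$$
Hence $S$ has density $q(s)=\sum_{k\ge1}(-1)^{k+1}k^2e^{-k^2s/2}$, and $\tau=1/S$ has density $\sqrt{2\pi t}\,e^{-\pi^2t/2}U(t)$, where
$$U(t)=\sum_{k=1,3,\dots}(k^2\pi^2-1/t)\,e^{-(k^2-1)\pi^2t/2}.$$

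**Lemma 1.** *For all $t>0$, $U(t)>0$ and $0\le t^2U'(t)/U(t)\le1/2$.*

*Proof.* Let $t\ge1/6$. Each term of $U$ is positive, with logarithmic derivative at most $t^{-2}/(\pi^2-6)$. This gives the upper bound. Also,
$$t^2U'(t)\ge1-\sum_{k=3,5,\dots}\tfrac12k^2(k^2-1)\pi^4t^2e^{-(k^2-1)\pi^2t/2}.$$
Each summand decreases on $[1/6,\infty)$, and at $t=1/6$ the sum is below $0.14$. This gives the lower bound.

Now let $s=1/t\ge6$. Then $U(t)=(2\pi)^{-1/2}s^{5/2}e^{\pi^2/(2s)}q(s)$, so
$$\frac{t^2U'(t)}{U(t)}=-\frac{q'(s)}{q(s)}-\Big(\frac5{2s}-\frac{\pi^2}{2s^2}\Big).$$
The series for $q$ and $-q'$ alternate with decreasing terms. Therefore $q>0$ and
$$0.49\le\tfrac12(1-16e^{-3s/2})\le-\frac{q'}{q}\le\frac{1}{2(1-4e^{-3s/2})}\le\frac12+\frac1s.$$
The term $5/(2s)-\pi^2/(2s^2)$ lies in $[1/s,5/12]$, and both bounds follow. ∎

Fix $d$ and define
$$G(y)=E\{(\tau/2\pi)^{d/2}e^{-y\tau/2}\},\qquad \operatorname{Re}y>-\pi^2.$$
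This function is analytic. The function $g(x)=G(|x|^2)$ is the density on $\mathbb R^d$ with characteristic function $\ell(|w|)$.

For real $y>-\pi^2$, put $A=\pi^2+y$. Let $E_y$ denote expectation when $\tau$ has the tilted density
$$\omega(t)\propto t^{(d+1)/2}e^{-At/2}U(t).$$
Write $m_k(y)=E_y\tau^k$, so that $m_1=-2G'/G$.

**Lemma 2.** *For $y>-\pi^2$ and $\rho\ge0$,*
$$\frac{d+3}{A}\le m_1(y)\le\frac{d+5}{A}+\frac1{\sqrt A},\qquad \rho^2m_2(\rho^2)\le\frac{(d+5)^2}{4\pi^2}+2.$$

*Proof.* By Lemma 1, $U$ increases to its limit $\pi^2$. Hence $t^{k+1}\omega(t)$ vanishes at $0$ and $\infty$. Integrating its derivative gives
$$Am_{k+1}=(d+3+2k)m_k+2E_y\{\tau^{k+1}U'(\tau)/U(\tau)\},\qquad k=0,1.$$
Lemma 1 now yields $Am_1\ge d+3$ and
$$Am_2\le(d+5)m_1+1\le(d+5)\sqrt{m_2}+1.$$
The last inequality implies both $\sqrt{m_2}\le(d+5)/A+A^{-1/2}$ and $m_2\le(d+5)^2/A^2+2/A$. To finish, use $m_1\le\sqrt{m_2}$, and note that $A\ge\max(2\pi\rho,\rho^2)$ when $y=\rho^2$. ∎

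### A.2 Proof of Theorem 1(1) and Remark 2

Let $\alpha$ be a bridge vector. The vectors $z$ span $\mathbb R^d$, so $\alpha$ has mean zero and a finite exponential moment. By (2) and (3), its characteristic function equals $\Psi_\Sigma$ at every $u=sz$ with $s\in\mathbb R$. These points contain an open set. Both functions are real analytic on $\mathbb R^d$, so they agree everywhere.

Conversely, suppose that $\Psi_\Sigma$ is a characteristic function. Restricting it to $u=sz$ shows that it defines a bridge vector, and expanding at zero shows that the covariance is $\Sigma$.

The matrix $\Sigma-v(\Sigma)e_1e_1^T$ is positive semidefinite of rank $r-1$. Its range does not contain $e_1$, because its kernel contains a minimizing $z$. So the matrix $Q$ of Remark 2 exists, also for $r=1$, and has rank $r$. Moreover,
$$\Psi_\Sigma(u)=\psi_{r,\phi}(Qu),\qquad\text{where }\ \psi_{d,\phi}(w)=\frac{\ell(|w|)}{\ell(\phi w_1)},\quad w\in\mathbb R^d.$$
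Since $Q$ is onto, $\Psi_\Sigma$ is positive definite exactly when $\psi_{r,\phi}$ is.

The set of $\phi\in[0,1]$ for which $\psi_{d,\phi}$ is a characteristic function is closed and contains $0$. If it contains $\phi$, it contains every $\phi'\in[0,\phi)$, because we may multiply by the characteristic function $\ell(\phi w_1)/\ell(\phi'w_1)$ from (4). It is therefore an interval $[0,\phi_d^*]$. By (4), $\phi_1^*=1$, and marginalizing gives $\phi_{d+1}^*\le\phi_d^*$.

Setting $v_d^*=\sigma^2\{(\phi_d^*)^{-2}-1\}$ proves statement 1. The next two sections show that $0<\phi_d^*<1$ for $d\ge2$.

For $\phi<1$, the function $\psi_{d,\phi}$ is integrable. Put $b=\pi\phi$, so that $1/\ell(\phi w_1)=\int_0^1\cosh(bsw_1)\,ds$. By Fubini's theorem and Gaussian integration, the inverse Fourier transform of $\psi_{d,\phi}$ is
$$h(x)=g(x)\,E_{|x|^2}\int_0^1e^{\tau b^2s^2/2}\cos(\tau bsx_1)\,ds. \tag{10}$$
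Thus $\phi\le\phi_d^*$ if and only if the bounded continuous function $h$ is nonnegative.

Formula (10) is (8) with $G$ in place of $G_d$. To see that $G=G_d$, expand
$$\ell(|w|)=2\pi|w|\sum_{k=1,3,\dots}e^{-k\pi|w|}.$$
The inverse transform of $e^{-t|w|}$ is the Poisson kernel $\Gamma\{(d+1)/2\}\pi^{-(d+1)/2}\,t\,(t^2+|x|^2)^{-(d+1)/2}$. Applying $-\partial_t$ and summing gives (9) for $y\ge0$. Analytic continuation gives it for $\operatorname{Re}y>-\pi^2$. ∎

### A.3 Proof of Theorem 1(2)

*Lower bound on $v_d^*$.* Suppose that $0<\phi<1$ and $h\ge0$. Then $g$ is the convolution of $h$, in the first coordinate, with the density of $\phi L$. The logarithm of that density is Lipschitz with constant $1/\phi$. Hence $g(x+\delta e_1)\ge e^{-\delta/\phi}g(x)$ for $\delta>0$. At $x=\rho e_1$ this gives
$$\frac1\phi\ge-\frac{d}{d\rho}\log G(\rho^2)=\rho\,m_1(\rho^2). \tag{11}$$
At $\rho=\pi$, Lemma 2 gives $1/\phi\ge(d+3)/(2\pi)$. Therefore $\phi_d^*\le2\pi/(d+3)$.

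*Upper bound on $v_d^*$.* We use a weak form of Redheffer's inequality:
$$\frac{\sin\theta}{\theta}\ge\frac12\Big(1-\frac{\theta^2}{\pi^2}\Big),\qquad\theta\in\mathbb R.$$
For $|\theta|\le\pi$ it follows from the sine product and $\prod_{k\ge2}(1-k^{-2})=1/2$. For $\theta\ge\pi$ it follows from $\sin\theta\ge\pi-\theta$.

For $c\ge0$ and $s\in[0,1]$, convexity gives $e^{cs^2}-1\le s^2(e^c-1)$. With $y=|x|^2$, formula (10) therefore implies
$$\frac{h(x)}{g(x)}\ge\frac12\{1-\phi^2y\,m_2(y)\}-\frac13\big(E_ye^{\tau b^2/2}-1\big). \tag{12}$$

Take $N=d+18\ge20$ and $\phi=2\pi/N$, so that $\phi^2<0.1$. By Lemma 2, the first term of (12) is at least
$$\frac{N^2-(N-13)^2-8\pi^2}{2N^2}\ge\frac{13N-124}{N^2}.$$
For the second term, apply Lemma 2 with $A\ge\pi^2(1-\phi^2)$:
$$\log E_ye^{\tau b^2/2}=\log\frac{G(y-b^2)}{G(y)}=\frac12\int_{y-b^2}^ym_1\le\frac{\phi^2(d+5+\pi)}{2(1-\phi^2)}\le\frac{22(N-9.8)}{N^2}<0.6.$$
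Since $e^\epsilon-1\le1.5\epsilon$ on $[0,0.6]$, the subtracted term in (12) is at most $11(N-9.8)/N^2$. Hence $h/g\ge(2N-17)/N^2>0$ everywhere, and $\phi_d^*\ge2\pi/(d+18)$. ∎

### A.4 Proof of Theorem 1(3)

*Dimension two.* Integrating the series for $q$ term by term gives
$$G(\rho^2)=\pi^{-1}\sum_{k\ge1}(-1)^{k+1}k^2K_0(k\rho),$$
where $K_\nu$ is the modified Bessel function and $K_0'=-K_1$. At $\rho=5$, this series and its derivative alternate with decreasing terms, because $K_\nu(x+5)\le e^{-5}K_\nu(x)$. By (11),
$$\frac1{\phi_2^*}\ge\frac{K_1(5)-8K_1(10)}{K_0(5)-4K_0(10)+9K_0(15)}>1.075.$$
The last step uses the standard values
$$K_1(5)>4.044\cdot10^{-3},\qquad K_1(10)<1.87\cdot10^{-5},$$
$$K_0(5)<3.692\cdot10^{-3},\qquad K_0(10)>1.77\cdot10^{-5},\qquad K_0(15)<10^{-7}.$$
Thus $v_2^*>\sigma^2(1.075^2-1)>1/2$.

*Dimension three.* We show that $\phi_3^*\ge2/3$, which is equivalent to $v_3^*\le5\pi^2/12$. Since $\sinh x/x=\prod_{j\ge1}\cosh(x/2^j)$,
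$$\psi_{3,2/3}(w)=\prod_{j\ge0}\chi(w/2^j),\qquad \chi(w)=\frac{\cosh(\pi w_1/3)}{\cosh(\pi|w|/2)}.$$
It suffices to show that $\chi$ has a nonnegative inverse Fourier transform.

In one dimension, $\operatorname{sech}(\pi w/2)$ has inverse transform $\pi^{-1}\operatorname{sech}x$. Applying $-(2\pi R)^{-1}d/dR$ gives the radial inverse transform in $\mathbb R^3$:
$$F(R)=\frac{\sinh R}{2\pi^2R\cosh^2R}.$$
By analytic continuation in $x_1$, the inverse transform of $\chi$ is $\operatorname{Re}F(R)$, where $R^2=(x_1+i\pi/3)^2+x_2^2+x_3^2$. Here
$$2(\operatorname{Im}R)^2=|R^2|-\operatorname{Re}R^2\le2(\pi/3)^2.$$

On the strip $|\operatorname{Im}R|\le\pi/3$, the function $F$ is even and analytic, and it vanishes at infinity. By the maximum principle and symmetry, we need only check $R=a+i\pi/3$ with $a\ge0$.

Put $T=\tanh a$. Then $\cosh R$ and $\sinh R$ are positive multiples of $1+i\sqrt3T$ and $T+i\sqrt3$. So $\operatorname{Re}F(R)$ has the sign of
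$$D=\operatorname{Re}\{R(1+i\sqrt3T)^2(T-i\sqrt3)\}=aT(7-3T^2)-\frac{\pi}{\sqrt3}(5T^2-1).$$
With $u=T^2\in[0,1)$, we have $aT=\sum_{k\ge1}u^k/(2k-1)$. Therefore
$$aT(7-3u)=7u-\tfrac23u^2+\tfrac25u^3+\tfrac25u^4+\tfrac{22}{63}u^5+\cdots,$$
and all later coefficients are positive. Using $u^2\le u$, $u^3\ge u^4$ and $u^3+u^5\ge2u^4$, we obtain
$$D\ge1.8-2.74u+1.1u^4.$$
The right side is smallest at $u^3=2.74/4.4$, where it exceeds $0.04$. ∎

### A.5 Proof of Theorem 2

*Statement 1.* On the $k$th knot interval, the active B-splines have indices $I_k=\{k,\dots,k+p\}$. For $I=I_k$, let $\Lambda_I$ be the corresponding block of $\Lambda$, and put
$$\Psi_I(u)=\frac{\ell\big(\{(\mathbf 1^Tu)^2+u^T\Lambda_Iu/\sigma^2\}^{1/2}\big)}{\ell(\mathbf 1^Tu)},\qquad u\in\mathbb R^{I}.$$
Choose linear coordinates whose first component is $\mathbf 1^Tu$. We have $u^T\Lambda_Iu\ge v_{p+1}^*$ whenever $\mathbf 1^Tu=1$. By Theorem 1, $\Psi_I$ is therefore the characteristic function of a law $P_k$ with covariance $\Lambda_I$.

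Setting one coordinate to zero shows that $P_k$ and $P_{k+1}$ have the same marginal on $I_k\cap I_{k+1}$. We join these laws by the classical gluing construction (Vorob'ev 1962). Draw $\alpha_{I_1}$ from $P_1$. For $k=2,\dots,K+1$, draw $\alpha_{k+p}$ from its conditional law under $P_k$ given $\alpha_k,\dots,\alpha_{k+p-1}$. By induction, $\alpha_{I_k}$ has law $P_k$ for every $k$.

For $t$ in the $k$th interval, take $u=sB_{I_k}(t)$. Then $\mathbf 1^Tu=s$, so the characteristic function of $\xi(t)$ has the form (2).

*Statement 2.* Consider first a random polynomial $\xi$ of degree at most $p$ that is a bridge on an interval and is not a random intercept. Its coefficients have a finite exponential moment, and its variance $v(t)$ is a nonconstant polynomial. Both sides of
$$Ee^{is\xi(t)}=\ell\big(s\{1+v(t)/\sigma^2\}^{1/2}\big)/\ell(s) \tag{13}$$
are real analytic in $t$, so (13) holds on all of $\mathbb R$.

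We claim that $\min_{\mathbb R}v\ge c_p$ for some $c_p>0$. Otherwise, take such polynomials $\xi_n$ with $\min v_n\to0$. After affine changes of $t$, we may assume that $v_n(0)\to0$ and $\max_{[-1,1]}v_n=1$. Interpolation at $p+1$ fixed points shows that the coefficients are bounded in $L^2$.

Along a subsequence, the coefficients converge in law and $v_n$ converges to a polynomial $v$. The limit $\xi$ satisfies (13), with $v(0)=0$ and $v\not\equiv0$. Let $t^k$, $k\ge1$, be the lowest power whose coefficient in $\xi$ is not almost surely zero. As $t\to0$, we have $v(t)\asymp t^{2k}$ and $\kappa_4\{\xi(t)\}=O(t^{4k})$. This contradicts (3) and proves the claim.

Now take a bridge spline that is not a random intercept. The claim applies on every knot interval where the spline is not almost surely constant in $t$, and there is at least one such interval. On the other intervals the variance is constant. Continuity of the variance extends the bound to $[0,1]$.

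*Statement 3.* Choose $d$ with $v_d^*>c$, and let $\Sigma=\operatorname{diag}(c,1,\dots,1)$. Let $z_j=(1,x_j^T)^T$, where $(x_j)$ is dense in $\mathbb R^{d-1}$.

There is an $l_0$ such that no centered vector $\zeta$ with covariance $\Sigma$ makes $z_1^T\zeta,\dots,z_{l_0}^T\zeta$ all bridges. If there were not, tightness would give a limit law whose characteristic function equals $\Psi_\Sigma$ at every $sz_j$. It would equal $\Psi_\Sigma$ everywhere by continuity, contradicting Theorem 1. Enlarge $l_0$ so that $z_1,\dots,z_{l_0}$ span $\mathbb R^d$.

If $l\ge l_0$, choose $t_1,\dots,t_{l_0}$ such that the vectors $B(t_j)$ are linearly independent. There is then an $l\times d$ matrix $P$ with first column $\mathbf 1$ and $P^TB(t_j)=z_j$. It has rank $d$. Put $\Lambda=P\Sigma P^T\succeq c\mathbf 1\mathbf 1^T$.

A bridge spline with coefficient covariance $\Lambda$ would have $\alpha=P\zeta$ almost surely, with $\zeta$ centered and of covariance $\Sigma$. Then $z_j^T\zeta=\xi(t_j)$ would be a bridge for every $j\le l_0$, a contradiction. ∎

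### A.6 Proof of Theorem 3

**Lemma 3.** *For each $d$ there is $\epsilon_d>0$ such that $\ell(|w|)/\ell(|Mw|)$ is a characteristic function on $\mathbb R^d$ whenever the $d\times d$ matrix $M$ has Frobenius norm $\|M\|_F\le\epsilon_d$.*

*Proof.* By Lemma 2, $m_1$ is bounded on $[-1,\infty)$, and $|\nabla\log g(x)|=|x|m_1(|x|^2)$ is bounded on $\mathbb R^d$. Hence, for a unit vector $e$ and complex $\zeta=\zeta_1+i\zeta_2$ with $|\zeta|\le1$,
$$|g(x+\zeta e)|\le G(|x+\zeta_1e|^2-\zeta_2^2)\le Cg(x),$$
where $C$ depends only on $d$. Cauchy's estimate then bounds the directional derivatives:
$$|\partial_a^{2k}g(x)|\le C(2k)!\,|a|^{2k}g(x),\qquad a\in\mathbb R^d.$$

Let $a=M^TZ$, with $Z$ standard normal. Then $E(a^Tw)^{2k}=(2k-1)!!\,|Mw|^{2k}$. Minkowski's inequality gives $E|a|^{2k}\le(2k-1)!!\,\|M\|_F^{2k}$. So the inverse transform of $|Mw|^{2k}\ell(|w|)$ is at most $C(2k)!\,\|M\|_F^{2k}g$ in absolute value.

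Expand $1/\ell(\rho)=\sum_{k\ge0}(\pi\rho)^{2k}/(2k+1)!$. For $\|M\|_F<1$, the ratio $\ell(|w|)/\ell(|Mw|)$ is an integrable sum of nonnegative terms, so it can be inverted term by term. Its inverse transform is at least
$$g(x)\Big\{1-C\sum_{k\ge1}\frac{(\pi\|M\|_F)^{2k}}{2k+1}\Big\},$$
which is positive when $\|M\|_F$ is small. ∎

Construct the cycle spline by Theorem 2(1). For the subject spline, define on each $I=I_k$
$$\Phi_I(u)=\frac{\ell\big(\{u^T(\Omega+\Lambda)_Iu\}^{1/2}/\sigma\big)}{\ell\big(\{u^T\Omega_Iu\}^{1/2}/\sigma\big)}.$$
If $\Lambda=\lambda\Omega$, this is a characteristic function by (4).

If $\Lambda\succeq C_p\Omega$, put $M=\Omega_I^{1/2}\{(\Omega+\Lambda)_I^{1/2}\}^{+}$. Then
$$\Omega_I^{1/2}=M(\Omega+\Lambda)_I^{1/2},\qquad \|M\|_F^2\le\frac{p+1}{1+C_p}.$$
With $C_p=(p+1)/\epsilon_{p+1}^2$, Lemma 3 shows that $\Phi_I$ is again a characteristic function.

In both cases these laws have covariances $\Lambda_I$ and agree on overlaps. Gluing them as in A.5 gives a spline with
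$$Ee^{is\xi_i(t)}=\frac{\ell\{s/\phi(t)\}}{\ell\{s/\phi_\Gamma(t)\}}.$$
The variable $\gamma_{ij}(t)$ is a bridge with attenuation $\phi_\Gamma(t)$, which gives the first identity of the theorem. Multiplying characteristic functions shows that $\xi_i(t)+\gamma_{ij}(t)$ is a bridge with attenuation $\phi(t)$, which gives the second. ∎
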